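# Merging information under singular density ratio models

Claude

*Autonomous unpublished manuscript*

**Summary.** A density ratio model links several samples to one unspecified distribution through parametric weight functions. The limit theorem of Fokianos (2004) for the maximum empirical likelihood estimator imposes two rank conditions on the normalizing constraints, one of which fails whenever two populations coincide. We remove both, for a fixed number of samples with positive limiting proportions and a compact parameter set. For smooth, identified weights with non-singular information, the estimator is root-$n$ consistent. It is asymptotically normal, jointly with its Lagrange multiplier, under a single condition that either rank condition implies. If the weights are also analytic, with a square integrable envelope and a semialgebraic parameter set, this condition is necessary. For such analytic weights, fitted expectations of bounded functions have root-$n$ limit laws, possibly non-normal, without any assumption on rank, information or identifiability. We also derive the mean integrated square error of the combined kernel estimator of a bounded smooth density, assuming of the weights only an entropy bound.

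*Keywords*: Analytic model; Biased sampling; Empirical likelihood; Kernel estimator; Loss of identifiability; Tangent cone

## 1. Introduction

Let independent random samples of sizes $n_1,\ldots,n_m$ be drawn from distributions $G_1,\ldots,G_m$. The density ratio model leaves $G=G_m$ unspecified and postulates that

$$
\mathrm dG_i(x)=w_i(x,\theta)\,\mathrm dG(x),\qquad i=1,\ldots,m, \tag{1}
$$

where the $w_i$ are given positive functions and $w_m\equiv1$. Fokianos (2004) treated the case $w_i=w(x,\theta_i)$, with a separate parameter for each sample. We also allow shared parameters. Because every $G_i$ has mass 1, the pair $(\theta,G)$ must satisfy

$$
\int\{w_i(x,\theta)-1\}\,\mathrm dG(x)=0,\qquad i=1,\ldots,m-1. \tag{2}
$$

Extending Qin (1998), theorem 1 of Fokianos (2004) gives a joint normal limit for the maximum empirical likelihood estimator of $\theta$ and the multiplier attached to equations (2). Besides smoothness and a third moment, it has two hypotheses on the integrands in equations (2): their covariance matrix is positive definite, and their expected Jacobian has full rank. We call these the *covariance condition* and the *Jacobian condition*.

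Both fail in natural situations. The covariance condition fails when two populations are equal, and so under the hypothesis of homogeneity. The Jacobian condition fails when the weights are likelihood ratios from a regular parametric family and $G$ is the reference member of that family.

The difficulty at homogeneity was pointed out by Zou *et al.* (2002) for exponential tilt mixtures. They changed the criterion to a partial likelihood; see also Tan (2009). When each weight has a free multiplicative constant, the multiplier equals the vector of sample proportions and the constraints can be eliminated. This is the setting of Gilbert (2000), of the dual likelihood of Keziou and Leoni-Aubin (2008) and Cai *et al.* (2017), which covers equal populations, and of the theory for unbalanced samples of Zhang and Chen (2023). The elimination is not available for general weights. For moment models with a singular covariance matrix, Andrews and Guggenberger (2019) constructed robust tests.

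Singular *parametric* likelihoods are better understood. Chernoff (1954) and Drton (2009) described their limits by tangent cones, and Liu and Shao (2003), Watanabe (2009) and Ekvall *et al.* (2026) allowed loss of identifiability. Model (1) has a further difficulty. The constraints act on the infinite dimensional parameter $G$, and the number of independent constraints can change with $\theta$.

The purpose of this paper is to obtain the limit theory of the unmodified estimator without the two rank conditions. Section 2 replaces them by one weaker condition for smooth, identified weights with non-singular information. It then finds the limit law of the fitted distributions for analytic weights with a square integrable envelope, however degenerate, and shows that for such weights the new condition cannot be relaxed. Section 3 extends the error formula for the combined kernel estimator to classes of weights that satisfy an entropy bound. Section 4 gives examples. Proofs are in Appendix A.

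## 2. Inference

### 2.1. The likelihood

Write the pooled data as $(x_j,y_j)$, $j=1,\ldots,n$, where the non-random label $y_j$ names the sample containing $x_j$. Throughout, $m$ is fixed and $\zeta_n=(n_1,\ldots,n_m)'/n$ tends to a vector $\zeta$ with positive entries. In this section $\Theta\subset\mathbb R^d$ is compact and $w=(w_1,\ldots,w_m)'$ is measurable in $x$ and continuous in $\theta$. A true value is denoted by $\theta_0$, and

$$
\Theta_0=\{\theta\in\Theta: w(\cdot,\theta)=w(\cdot,\theta_0)\ \ G\text{-almost everywhere}\}.
$$

The estimator $(\hat\theta,\hat p)$ is any measurable maximizer of

$$
l(\theta,p)=\sum_j\log\{p_jw_{y_j}(x_j,\theta)\}\quad\text{subject to}\quad p_j>0,\quad \sum_jp_jw(x_j,\theta)=\mathbf 1 .
$$

By compactness it exists whenever some pair is feasible, which we shall see has probability tending to 1. The estimator $\hat G_i$ puts mass $\hat p_jw_i(x_j,\hat\theta)$ at $x_j$. With a dot for differentiation in $\theta$, a *multiplier* is a vector $\hat\mu\in\mathbb R^m$ such that

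$$
\hat p_j=\frac1{n\hat\mu'w(x_j,\hat\theta)},\qquad
\sum_j\frac{\dot w_{y_j}(x_j,\hat\theta)}{w_{y_j}(x_j,\hat\theta)}=n\sum_j\hat p_j\,\dot w(x_j,\hat\theta)'\hat\mu . \tag{3}
$$

Its entries add to 1, and the first $m-1$ are the multipliers of Fokianos (2004).

Put

$$
D_n(x,\theta)=\zeta_n'w(x,\theta),\qquad k_n(x,\theta)=\frac{w(x,\theta)}{D_n(x,\theta)},\qquad \pi_{in}=\zeta_{in}k_{in},\qquad r_\theta(x,y)=\frac{w_y(x,\theta)}{w_y(x,\theta_0)}.
$$

In $D$, $k$ and $\pi$, omission of $n$ means that $\zeta$ replaces $\zeta_n$, and omission of $\theta$ means that $\theta=\theta_0$.

Let $P$ be the law under which $y=i$ with probability $\zeta_i$ and then $x\sim G_i$, and let $P_n$ be its analogue for $\zeta_n$. We write $Pf$ for an integral and $E_if$ for $\int f(x,i)\,\mathrm dG_i$. The conditional mean of $f$ given $x$ is $\bar f=\sum_i\pi_if(\cdot,i)$ under $P$ and is denoted by $\bar f^n$ under $P_n$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-P_n)$. Its limit $\mathbb G$ is the centred Gaussian process with covariance $\sum_i\zeta_i\operatorname{cov}_i(f,g)$.

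We use the factorization into prospective and marginal likelihoods of Prentice and Pyke (1979) and Zou *et al.* (2002). With $1+b_j=np_jD_n(x_j,\theta)$, the constraints become

$$
\mathbb P_n\{(1+b)k_n(\cdot,\theta)\}=\mathbf 1. \tag{4}
$$

Multiplication by $\zeta_n'$ gives $\sum b_j=0$. Hence, on the feasible set,

$$
l=c_n+\ell_n(\theta)-Q(b),\qquad \ell_n(\theta)=n\mathbb P_n\log(r_\theta/\bar r^n_\theta),\qquad Q(b)=\sum_j\rho(b_j), \tag{5}
$$

where $\rho(u)=u-\log(1+u)\ge0$ and $c_n=\sum_j\log\{k_{y_jn}(x_j)/n\}$.

### 2.2. Smooth weights

We use two conditions.

**(S)** $\Theta_0=\{\theta_0\}$ is interior to $\Theta$. Near $\theta_0$, the weights have continuous second derivatives bounded by a $G$-integrable function. Moreover $P|\dot r_{\theta_0}|^2<\infty$, and $I=Pss'$ is non-singular, where $s=\partial\log\pi_y(x,\theta_0)/\partial\theta$.

**(R)** The only $c\in\mathbb R^m$ satisfying both $c'w(x,\theta_0)=0$ for $G$-almost all $x$ and $c'E_m\dot w(x,\theta_0)=0$ is $c=0$.

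Define $B=P\dot k$ and $\Omega=Pkk'+BI^{-1}B'$.

**Theorem 1.** Under condition (S), $\hat\theta-\theta_0=O_p(n^{-1/2})$. If condition (R) also holds, then $\Omega$ is non-singular, there is exactly one multiplier with probability tending to 1, and

$$
n^{1/2}\begin{pmatrix}\hat\theta-\theta_0\\ \hat\mu-\zeta_n\end{pmatrix}\to
N\left\{0,\begin{pmatrix}I^{-1}-I^{-1}B'\Omega^{-1}BI^{-1}&0\\0&\Omega^{-1}-\operatorname{diag}(\zeta)\end{pmatrix}\right\}
$$

in distribution.

*Remark 1.* Integrating $c'w=0$ gives $\sum c_i=0$. Hence the covariance condition alone implies condition (R), and so does the Jacobian condition alone, read as full row rank. For separate parameters, condition (R) asks only for linear independence of those functions $w(\cdot,\theta_i)-1$ for which $E_m\dot w(x,\theta_i)=0$.

*Remark 2.* Theorem 1 contains the asymptotic normality result of Fokianos (2004), without its third moment. Finiteness and non-singularity of $I$ are implicit there, since the covariance formula needs them. That result concerns a local maximum, so we may take $\Theta$ to be a small ball. Then $\Theta_0=\{\theta_0\}$, because $P|r_\theta-1|\ge c|\theta-\theta_0|-C|\theta-\theta_0|^2$ with $c>0$. The centring $\zeta_n$ may be replaced by $\zeta$ if $\zeta_n-\zeta=o(n^{-1/2})$.

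### 2.3. Analytic weights

We now drop conditions (S) and (R) and assume the following.

**(A)** The compact set $\Theta$ is semialgebraic. Each point of $\Theta_0$ has a neighbourhood in $\mathbb C^d$ to which all the $w(x,\cdot)$ extend holomorphically. The extensions are measurable in $x$ and real at real points, and $P\sup_\theta|r_\theta|^2<\infty$, the supremum being over that neighbourhood.

The key step moves all the degeneracy into a non-random matrix.

**Lemma 1.** Let $f_\theta$ be a measurable vector function of $(x,y)$ that is holomorphic in $\theta$ on a fixed complex neighbourhood of a real point $\theta_*$ and real for real $\theta$. Suppose that $P\sup_\theta|f_\theta|^2<\infty$. Then, almost everywhere and for all $\theta$ in a real ball about $\theta_*$,

$$
f_\theta=\Gamma(\theta)\psi_\theta ,
$$

where $\Gamma$ is a non-random analytic matrix and $\psi_\theta$ is a finite vector such that

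(a) $\psi_\theta$ and $P\psi_\theta$ are analytic in $\theta$, and $\psi_\theta$ and $\dot\psi_\theta$ have a square integrable envelope,

(b) $\psi$ is almost everywhere the image of the function $\theta\mapsto f_\theta$ under a fixed linear map, and

(c) $P\psi_\theta\psi_\theta'$ is positive definite.

This is a probabilistic form of division with bounds in analytic modules (Gunning and Rossi (1965), chapter II). Watanabe (2009) used a related factorization of a scalar log-likelihood ratio after resolving singularities. What matters here is property (c) for a vector of constraints.

Applying lemma 1 twice near each point of $\Theta_0$ gives

$$
r_\theta(x,y)=1+\tau(\theta)'\chi_\theta(x,y),\qquad w(x,\theta)/D(x)=\Gamma(\theta)\psi_\theta(x). \tag{6}
$$

The second application is allowed because $w_i(x,\theta)/D(x)=k_i(x)r_\theta(x,i)$ and $Pk_i^2\sup|r_\theta(\cdot,i)|^2\le\zeta_i^{-1}E_i\sup|r_\theta|^2$.

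Cover $\Theta_0$ by the interiors of finitely many closed balls, each inside an open ball where equations (6) hold. We call their intersections with $\Theta$ *charts*, and let $\mathcal U$ be the disjoint union of the charts. On each chart put

$$
s_\theta=\chi_\theta-\bar\chi_\theta,\quad I_\theta=Ps_\theta s_\theta',\quad V_\theta=P\psi_\theta\psi_\theta',\quad A_\theta=P\psi_\theta\chi_\theta',\quad \eta(\theta)=P\psi_\theta .
$$

Property (b) gives $\chi_\theta(x,m)=0$, so $c's_\theta=0$ implies $c'\chi_\theta=0$. Hence $I_\theta$ is positive definite by property (c), which also shows that $\tau$ vanishes on $\Theta_0$.

For $\epsilon>0$ let

$$
\mathcal C(\epsilon)=\bigl\{z=(\theta,t,e):\ \theta\in\mathcal U,\ \tau(\theta)=\epsilon t,\ \Gamma(\theta)\{\eta(\theta)+\epsilon e\}=\mathbf 1\bigr\}.
$$

Let $\mathcal C$ be the closed set of all limits of points $z_j\in\mathcal C(\epsilon_j)$ with $\epsilon_j\to0$. It contains $(\theta_0,0,0)$. With $u=e+A_\theta t-\mathbb G\psi_\theta$, define

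$$
\Lambda(z;\mathbb G)=t'\mathbb Gs_\theta-\tfrac12t'I_\theta t-\tfrac12u'V_\theta^{-1}u,\qquad v_z=t's_\theta+u'V_\theta^{-1}\psi_\theta .
$$

**Theorem 2.** Assume condition (A). For a bounded measurable $f$ and an index $i$, put $\phi=\mathbb 1(y=i)\{f(x)-E_if\}/\zeta_i$. Almost surely, $\Lambda(\cdot;\mathbb G)$ attains its maximum on $\mathcal C$, and $P\phi v_z$ has the same value at all maximizers $z$. Moreover

$$
l(\hat\theta,\hat p)-c_n\to\max_{\mathcal C}\Lambda(\cdot;\mathbb G),\qquad
n^{1/2}\int f\,\mathrm d(\hat G_i-G_i)\to\mathbb G\bar\phi+P\phi v_z
$$

in distribution, jointly for finitely many pairs $(f,i)$.

*Remark 3.* The convergence is also joint with that of $\mathbb G_n$. Thus the empirical likelihood ratio statistic for any closed semialgebraic hypothesis containing $\theta_0$ converges to twice a difference of two such maxima.

When $\theta$ is regularly identified, the limit is a Euclidean projection.

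**Theorem 3.** Assume conditions (A) and (S). There are a finite dimensional subspace $L\subset L^2(P)$ and a closed cone $\mathcal K\subset L$, constructed in Appendix A.5, with the following properties. Let $Z$ be standard normal on $L$, and let $\Pi Z$ be its almost surely unique nearest point in $\mathcal K$.

(a) $n^{1/2}(\hat\theta-\theta_0)\to I^{-1}P(s\,\Pi Z)$ in distribution.

(b) The limits of the fitted expectations in theorem 2 are all jointly normal if and only if $\mathcal K$ is a linear space.

(c) If condition (R) fails then, for every $M$, the probability that there is exactly one multiplier and that it satisfies $|\hat\mu-\zeta_n|\le Mn^{-1/2}$ tends to 0.

Under conditions (A) and (S), therefore, the joint conclusion of theorem 1 holds *if and only if* condition (R) does.

## 3. Combined kernel density estimators

Smoothing of $\hat G_i$ was proposed by Fokianos (2004) and, for two samples, by Cheng and Chu (2004) and Qin and Zhang (2005). Voulgaraki *et al.* (2012) treated multivariate data. These analyses rest on a regular estimator of a finite dimensional parameter. We show that the gain from merging does not need one, and we control the expected loss itself.

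Let the data be real and let each $G_i$ have a bounded density $g_i$. Take a kernel with $\int K=1$, $\int tK(t)\,\mathrm dt=0$, $\int(1+t^2)|K(t)|\,\mathrm dt<\infty$ and $\int K^2<\infty$. With $K_h=K(\cdot/h)/h$, put

$$
\hat g_i(x)=\int K_h(x-t)\,\mathrm d\hat G_i(t),\qquad \tilde g_i(x)=\frac1n\sum_jk_{in}(x_j)K_h(x-x_j).
$$

The second expression uses the true weights.

In this section $\Theta$ is an arbitrary set. The pair $(\hat\theta,\hat p)$ may be any feasible pair, with measurable fitted masses, whose likelihood is at least the largest attainable at $\theta_0$. A global maximizer qualifies. If no pair $(\theta_0,p)$ is feasible, $\hat G_i$ may be any probability distribution. We assume the following.

**(E)** There are $C<\infty$ and $0<\gamma<2$ such that, for each $0<\epsilon\le1$, $\Theta$ is a union of at most $\exp(C\epsilon^{-\gamma})$ sets, on each of which $|\pi^{1/2}(x,\theta)-\pi^{1/2}(x,\tilde\theta)|\le\omega(x)$ for some $\omega$ with $P\omega^2\le\epsilon^2$. Square roots are taken componentwise.

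**Theorem 4.** Assume condition (E), $h\to0$ and $nh/\log n\to\infty$. With $\delta_n=n^{-2/(2+\gamma)}$,

$$
E\int(\hat g_i-\tilde g_i)^2=O(\delta_n+\delta_n^2/h).
$$

If also $g_i$ has a continuous, square integrable second derivative and $hn^{\gamma/(2+\gamma)}\to0$, then

$$
E\int(\hat g_i-g_i)^2=\frac{h^4}4\Bigl\{\int t^2K(t)\,\mathrm dt\Bigr\}^2\int(g_i'')^2+\frac1{n_ih}\int\pi_ig_i\int K^2+o\Bigl(h^4+\frac1{nh}\Bigr). \tag{7}
$$

The leading terms are those in proposition 1 of Fokianos (2004). They improve on the one-sample estimator through the factor $\int\pi_ig_i<1$. Bandwidths of order $n^{-1/5}$ are covered whenever $\gamma<\frac12$.

*Remark 4.* Suppose that $\Theta$ is a Euclidean ball, that $|\dot w|\le H\in L^1(G)$ on it and that $w(\cdot,\theta_0)\in L^2(G)$, as in Fokianos (2004). Since $D\ge\zeta_m$, on a set of diameter $\delta$ we can take $\omega^2=C\min(1,\delta H)$. Then $P\omega^2=O(\delta^{1/2})$ by the Cauchy–Schwarz inequality, so condition (E) holds for every $\gamma$.

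The weights may also be nonparametric. Suppose that the data lie in a bounded interval and that the $\log w_i$ range over a Hölder ball of order $\beta>2$. Then condition (E) holds with $\gamma=1/\beta$ (van der Vaart (1998), example 19.9). Merging then gives the same first-order gain at bandwidths of order $n^{-1/5}$ as if the density ratios were known.

## 4. Applications

### 4.1. Weights from a parametric family

Let $m=2$, $w_1=\exp(\theta x-\theta^2/2)$, $\Theta=[-1,1]$ and $G_1=G_2=N(0,1)$. Conditions (A) and (S) hold, but condition (R) fails. In equations (6) we may take

$$
\psi_\theta=\begin{pmatrix}1\\(w_1-1)/\theta\end{pmatrix},\qquad\Gamma(\theta)=\begin{pmatrix}1&\theta\\1&0\end{pmatrix},\qquad\eta(\theta)=\begin{pmatrix}1\\0\end{pmatrix},\qquad\tau(\theta)=\theta .
$$

The constraints are $e_1=0$ and $te_2=0$. By Appendix A.5, $\mathcal K$ consists of the functions $x\{t\mathbb 1(y=1)+e_2\}$ with $te_2=0$, and so is a union of two lines.

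Let $Z_1$ and $Z_2$ be independent standard normal variables and put $Z_*=\zeta_1^{1/2}Z_1+\zeta_2^{1/2}Z_2$. Theorem 3 gives

$$
n_1^{1/2}\hat\theta\to Z_1\,\mathbb 1(|Z_1|>|Z_*|),
$$

a law with an atom of mass $\frac12$ at 0. By remark 3, the likelihood ratio statistic for $\theta=0$ converges to $(Z_1^2-Z_*^2)_+$. Since $Z_1-Z_*$ and $Z_1+Z_*$ are independent, this has the law of $2\zeta_2^{1/2}(Z_1Z_2)_+$. It is not $\chi^2$, and it depends on the sample proportions.

### 4.2. Box–Cox weights

Let $m=2$ and $w_1=\exp\{\alpha+\beta(x^\lambda-1)/\lambda\}$, as in Fokianos (2003). Let $x$ range over a compact subset of $(0,\infty)$ and $(\alpha,\beta,\lambda)$ over a box that permits $\alpha=\beta=0$. If $G_1=G_2$, the covariance condition fails and $\lambda$ is not identified. Conditions (A) and (E) still hold. Thus the fitted expectations have the limit laws of theorem 2, and equation (7) holds under the assumptions of Section 3 on the densities and bandwidth.

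## 5. Outlook

For analytic weights, equations (6) represent the model as an analytic set within a regular problem, and the limit theory follows from the geometry of that set. Our limits are pointwise in the true distribution. We have not constructed confidence sets that are valid uniformly near a singular point, and we have not allowed $m$ to grow. Whether the bound $\gamma<\frac12$ in Section 3 can be relaxed is also left open.

## Appendix A

Constants $c,C>0$ may change from line to line, and $|b|$ is the Euclidean norm. We apply two facts to each sample (van der Vaart (1998), examples 19.7 and 19.8). A class indexed by a bounded Euclidean set is Donsker if it is square integrable and Lipschitz with a square integrable constant. A class indexed continuously by a compact set obeys the uniform law of large numbers if it has an integrable envelope. Treating $\zeta$ as an additional index allows us to replace $\zeta_n$ by $\zeta$ inside $\mathbb G_n$ at a cost of $o_p(1)$. Note that $D_n/D$ and $\pi_{in}/\pi_i$ tend to 1 uniformly.

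### A.1. Proof of lemma 1

Take $\theta_*=0$ and let $f$ have $a$ components. Let $\mathcal H_R$ be the Hilbert space of real power series $\sum c_\alpha\theta^\alpha$ with squared norm $\sum c_\alpha^2R^{2|\alpha|}$, which is the mean square on the torus of radius $R$. For small $R$, $f$ is a random element of $\mathcal H_R^a$ with square integrable norm. Let $\mathcal E$ be the closed linear span of the support of its law.

The ring $\mathcal O$ of convergent real power series is Noetherian. The submodule of $\mathcal O^a$ generated by $\mathcal E$ is therefore generated by finitely many $\gamma_1,\ldots,\gamma_N\in\mathcal E$. Take $N$ minimal and put $\Gamma=(\gamma_1,\ldots,\gamma_N)$. If $f=0$, then $N=0$ and there is nothing to prove.

For $j\ge1$, the space

$$
\mathcal E_j=\{(g,u)\in\mathcal E\times\mathcal H_{R/j}^N:g=\Gamma u\}
$$

is closed, since each coefficient of $g-\Gamma u$ is a continuous linear functional. The projections of these Hilbert spaces on the first factor cover $\mathcal E$. By Baire's theorem one projection has non-meagre range, and by the open mapping theorem it is onto. It has a bounded linear right inverse $g\mapsto(g,Jg)$.

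Put $\psi=Jf$. Then $f=\Gamma\psi$ and property (b) holds. Evaluation of a series or of its derivative on a smaller ball is uniformly bounded on $\mathcal H_{R/j}$, and $P\psi$ is a Bochner integral in $\mathcal H^N_{R/j}$. This gives property (a).

Let $\mathbf e_i$ be the $i$th unit vector. We have $\Gamma(J\gamma_i-\mathbf e_i)=0$. A component of $J\gamma_i-\mathbf e_i$ that did not vanish at 0 would be invertible in $\mathcal O$, making one generator redundant. Hence $(J\gamma_i)(0)=\mathbf e_i$.

Suppose that $c'\psi_0=0$ almost surely. The continuous functional $g\mapsto c'(Jg)(0)$ then vanishes on the support of the law of $f$, and so on $\mathcal E$. Taking $g=\gamma_i$ gives $c_i=0$. Thus property (c) holds at 0 and, by continuity, nearby. ∎

### A.2. Rates of convergence

Under condition (S), use a single chart, a small ball about $\theta_0$, with $\tau=\theta-\theta_0$ and $\chi_\theta=\dot r_{\theta_0}$. Then $s_\theta=s$. Under either condition (S) or condition (A), each chart has

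$$
r_\theta=1+\tau'\chi_\theta+\tau'H_\theta\tau ,
$$

where $H_\theta$ is continuous in $\theta$, and is 0 in the analytic case. Choose $T\in L^2(P)$ that bounds $\chi_\theta$ and its Lipschitz constant. Under condition (S), let $T^2$ also bound $H_\theta$ and $\ddot r_\theta$. Put $T_*=(\overline{T^2})^{1/2}\in L^2(P)$.

The largest value of $T+T_*$ on the sample is $o_p(n^{1/2})$. Consequently $r_\theta$ and $\bar r_\theta^n$ tend to 1 in probability, uniformly over the sample and over bounded values of $t=n^{1/2}\tau(\theta)$.

**Lemma 2.** Under condition (S) or condition (A), $\hat\theta$ lies in a chart with probability tending to 1, and $\hat t=n^{1/2}\tau(\hat\theta)$ and $|\hat b|$ are $O_p(1)$. Uniformly for bounded $t$,

$$
\ell_n(\theta)=t'\mathbb G_ns_\theta-\tfrac12t'I_\theta t+o_p(1). \tag{8}
$$

*Proof. Step 1: a feasible point.* Let $\varphi$ be an orthonormal basis in $L^2(P)$ of the span of the components of $k$, and put $\varphi_n=\varphi D/D_n$. These functions are uniformly bounded. The vector

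$$
b_j^0=-\varphi_n(x_j)'(\mathbb P_n\varphi_n\varphi_n')^{-1}(\mathbb P_n-P_n)\varphi_n
$$

satisfies $\mathbb P_n(1+b^0)\varphi_n=P_n\varphi_n$. Since $P_nk_n=\mathbf 1$, it satisfies equation (4) at $\theta_0$. Also $\max|b_j^0|=O_p(n^{-1/2})$, so $Q(b^0)=O_p(1)$. Comparison with this point gives

$$
0\le Q(\hat b)\le\ell_n(\hat\theta)+Q(b^0). \tag{9}
$$

*Step 2: consistency.* The function $\log(r_\theta/\bar r_\theta)=\log\{\pi_y(x,\theta)/\pi_y(x)\}$ is continuous in $\theta$. It is bounded above by $-\log\pi_y$, whose conditional mean given $x$ is at most $\log m$. Its mean is negative off $\Theta_0$, by Jensen's inequality and $w_m=1$. Wald's compactness argument (van der Vaart (1998), proof of theorem 5.14) shows that, outside any given neighbourhood of $\Theta_0$, $\sup\ell_n\le-cn$ with probability tending to 1. By inequality (9), $\hat\theta$ approaches $\Theta_0$. Assign it to the first chart containing it. Then $\tau(\hat\theta)\to0$ in probability.

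*Step 3: expansion.* Write

$$
\log(r_\theta/\bar r_\theta^n)=r_\theta-\bar r_\theta^n+\Delta,\qquad \Delta=\rho(\bar r^n_\theta-1)-\rho(r_\theta-1).
$$

Since $P_n(f-\bar f^n)=0$ for every integrable $f$, we have, uniformly on the chart,

$$
n\mathbb P_n(r_\theta-\bar r^n_\theta)=t'\mathbb G_ns_\theta+o_p(|t|+|t|^2).
$$

The quadratic approximation to $\Delta$ is $\Delta_0=\frac12\{(\tau'\bar\chi_\theta)^2-(\tau'\chi_\theta)^2\}$, and $P\Delta_0=-\frac12\tau'I_\theta\tau$. For bounded $t$, Taylor's formula gives $|\Delta-\Delta_0|\le o_p(1)|\tau|^2(T+T_*)^2$ on the sample. This proves equation (8).

*Step 4: the rate.* For large $n$, $|\bar r_\theta^n-1|\le2(|\tau|T_*+|\tau|^2T_*^2)$. If $\bar r^n_\theta\ge\frac12$, we use $\rho(u)\le\min(u^2,|u|)$, valid for $u\ge-\frac12$. If $\bar r_\theta^n<\frac12$, then $|\tau|T_*>\frac15$ and $\Delta\le\frac12-\log\pi_{yn}$. In both cases

$$
\Delta\le C|\tau|^2T_*^2(1-\log\pi_y).
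$$

The coefficient of $|\tau|^2$ is integrable, because $T_*$ depends on $x$ only.

On $\{T+T_*\le M\}$, $(\Delta-\Delta_0)/|\tau|^2\to0$ uniformly as $\tau\to0$ and $n\to\infty$. On the complement, this ratio is bounded above by a fixed integrable function, whose integral there is small for large $M$. Hence, with probability tending to 1 and for all $|\tau|$ below a fixed constant,

$$
\ell_n(\theta)\le O_p(1)|t|-c|t|^2 .
$$

Inequality (9) now gives $\hat t=O_p(1)$ and $Q(\hat b)=O_p(1)$. Finally $\rho(u)\ge u^2/\{2(1+|u|)\}$, which bounds first $\max|\hat b_j|$ and then $|\hat b|$. ∎

### A.3. Proof of theorem 1

For bounded $t$ we have $|\dot r_\theta-\dot r_{\theta_0}|\le|\tau|T^2=o_p(1)T$ on the sample. The same holds for conditional means with $T_*$ in place of $T$. Also $\mathbb P_n(\ddot r_\theta-\overline{\ddot r_\theta}^{\,n})=o_p(1)$ uniformly. Differentiating equation (5) twice therefore gives $\ddot\ell_n/n=-I+o_p(1)$, uniformly for bounded $t$.

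Next,

$$
k_{in}(x,\theta)=k_{in}(x)\,r_\theta(x,i)/\bar r_\theta^n(x), \tag{10}
$$

with $k_iT(\cdot,i)\le CT_*$ and $k_iT^2(\cdot,i)\le CT_*^2$. Writing $\hat k=k_n(\cdot,\hat\theta)$, we obtain $\hat k=k+o_p(1)$ and $\dot k_n(\cdot,\hat\theta)=\dot k+o_p(1)T_*$ uniformly on the sample, and $|\dot k|\le CT_*$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
\hat\Sigma:=\mathbb P_n(1+\hat b)\hat k\hat k'\to Pkk',\qquad \hat B:=\mathbb P_n(1+\hat b)\dot k_n(\cdot,\hat\theta)\to B
$$

in probability.

If $c'k=0$ almost everywhere, then $c'B=c'E_m\dot w$. Hence condition (R) is equivalent to non-singularity of $\Omega$. A linear relation $c$ among the gradients of constraints (4) at $(\hat\theta,\hat b)$ would satisfy $c'\hat k(x_j)=0$ for all $j$ and $c'\hat B=0$. It would then satisfy $(\hat\Sigma+BI^{-1}\hat B')c=0$, which forces $c=0$ with probability tending to 1. Lagrange's theorem gives a unique $\nu$ with

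$$
\hat b_j=-(1+\hat b_j)\,\nu'\hat k(x_j),\qquad\dot\ell_n(\hat\theta)=n\hat B'\nu . \tag{11}
$$

Since $\zeta_n'k_n=1$, these are equations (3) with $\hat\mu=\zeta_n+\nu$.

Put $\lambda=n^{1/2}\nu$. Equations (4) and (11) give $\mathbb P_n\hat k-\mathbf 1=\hat\Sigma\nu$. Expanding in $\theta$,

$$
\mathbb G_ns-I\hat t=\hat B'\lambda+o_p(1),\qquad \mathbb G_nk+B\hat t=\hat\Sigma\lambda+o_p(1). \tag{12}
$$

Elimination of $\hat t$ yields $\lambda=\mathbb G_nf_2+o_p(1)$ and then $\hat t=\mathbb G_nf_1+o_p(1)$, where

$$
f_2=\Omega^{-1}(k+BI^{-1}s),\qquad f_1=I^{-1}(s-B'f_2).
$$

The central limit theorem applies, and it remains to compute the covariance. Since $Psk'=0$,

$$
Pf_2f_2'=\Omega^{-1},\qquad Pf_1f_2'=0,\qquad Pf_1f_1'=I^{-1}-I^{-1}B'\Omega^{-1}BI^{-1}.
$$

Let $\iota$ have components $\mathbb 1(y=i)/\zeta_i$, so that $P\iota_if=E_if$. Because $\dot k_i=k_is(\cdot,i)$,

$$
\bar\iota=k,\qquad P\iota s'=B. \tag{13}
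$$

It follows that $E_if_2=\mathbf e_i$ and $E_if_1=0$. Subtracting $\sum_i\zeta_i(E_if)(E_if)'$ from the second moments of $f=(f_1',f_2')'$ gives the stated matrix. ∎

### A.4. Proof of theorem 2

*Step 1: reduction to finite dimensions.* Put $a=\psi_\theta D/(D_n\bar r^n_\theta)$, so that $k_n(\cdot,\theta)=\Gamma(\theta)a$. For a pair $(\theta,b)$ define

$$
e=n^{1/2}\{\mathbb P_n(1+b)a-\eta(\theta)\}.
$$

Constraint (4) says exactly that $z=(\theta,t,e)\in\mathcal C(n^{-1/2})$.

We have $P_n(\psi_\theta D/D_n)=\eta(\theta)$ and $1/\bar r^n_\theta=1-\tau'\bar\chi^n_\theta/\bar r^n_\theta$. Therefore, uniformly for bounded $t$,

$$
u_n:=n^{-1/2}\sum_jb_ja(x_j)=e-n^{1/2}\{\mathbb P_na-\eta(\theta)\}=e+A_\theta t-\mathbb G_n\psi_\theta+o_p(1). \tag{14}
$$

Also $\hat V:=\mathbb P_naa'=V_\theta+o_p(1)$ and $\max_j|a(x_j)|=o_p(n^{1/2})$. Lemma 2 and the Cauchy–Schwarz inequality show that $\hat z=(\hat\theta,\hat t,\hat e)$ is tight.

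Given $z\in\mathcal C(n^{-1/2})$, define $u_n$ by the third expression in equation (14) and put

$$
b_j^*=n^{-1/2}a(x_j)'\hat V^{-1}u_n .
$$

This vector reproduces the given $e$. Uniformly for bounded $z$, $\max|b_j^*|=o_p(1)$, so $b^*$ is feasible, and $Q(b^*)=\frac12u_n'\hat V^{-1}u_n+o_p(1)$.

At $z=\hat z$ we have $\sum b_j^*(\hat b_j-b_j^*)=0$ and $Q(\hat b)\le Q(b^*)$. Since $\rho'(u)=u/(1+u)$ and $\rho''(u)=(1+u)^{-2}$, Taylor's formula gives

$$
0\ge Q(\hat b)-Q(b^*)\ge-o_p(1)|\hat b-b^*|+\frac{|\hat b-b^*|^2}{2(1+|\hat b|+|b^*|)^2}.
$$

Thus $|\hat b-b^*|=o_p(1)$ and $Q(\hat b)=Q(b^*)+o_p(1)$. With equation (8), this shows that

$$
l(\hat\theta,\hat p)-c_n=\Lambda(\hat z;\mathbb G_n)+o_p(1)\ge\Lambda(z_n;\mathbb G_n)-o_p(1) \tag{15}
$$

for every bounded sequence $z_n\in\mathcal C(n^{-1/2})$.

The error $\int f\,\mathrm d(\hat G_i-G_i)$ equals $\mathbb P_n(1+\hat b)k_{in}(\cdot,\hat\theta)(f-E_if)$. Insert equation (10) and $r_\theta/\bar r^n_\theta=1+\tau'(\chi_\theta-\bar\chi^n_\theta)/\bar r_\theta^n$, and note that $\bar\phi=k_i(f-E_if)$. This gives

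$$
\begin{aligned}
n^{1/2}\int f\,\mathrm d(\hat G_i-G_i)&=\mathbb G_n\bar\phi+\hat t'P\phi s_{\hat\theta}+n^{-1/2}\sum_j\hat b_j\bar\phi(x_j)+o_p(1)\\
&=\mathbb G_n\bar\phi+P\phi v_{\hat z}+o_p(1).
\end{aligned}\tag{16}
$$

In the last line we replaced $\hat b$ by $b^*$, and $v_{\hat z}$ is formed with $\mathbb G_n$.

*Step 2: convergence of the sets.* The curve selection lemma (Łojasiewicz, 1965) states that a point in the closure of a semianalytic set is the initial point of a continuous curve that otherwise lies in the set. We use it as Drton (2009) did for semialgebraic hypotheses.

On each chart, $\{(z,\epsilon):\epsilon>0,\ z\in\mathcal C(\epsilon)\}$ is semianalytic. For $z\in\mathcal C$, take a curve in this set starting from $(z,0)$. Its last coordinate takes every small value $\epsilon>0$, and the first time at which it does so tends to 0 with $\epsilon$. Hence there are $z_n\in\mathcal C(n^{-1/2})$, for all large $n$, with $z_n\to z$.

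Regard $(\mathbb G_ns_\theta,\mathbb G_n\psi_\theta)$ as a continuous function on $\mathcal U$, and append the finitely many variables $\mathbb G_n\bar\phi$. Every subsequence has a further subsequence along which $(\hat z,\mathbb G_n)$ converges in distribution to some $(z^*,\mathbb G)$, and $z^*\in\mathcal C$ almost surely. Applying inequality (15) to a countable dense subset of $\mathcal C$ shows that $z^*$ maximizes $\Lambda(\cdot;\mathbb G)$ almost surely.

*Step 3: uniqueness.* We adapt the convexity argument for Gaussian maxima of Kim and Pollard (1990). Put

$$
\mathbb G^\sigma g=\mathbb Gg+\sigma P\phi g,\qquad\Psi(\sigma)=\sup_{\mathcal C}\Lambda(\cdot;\mathbb G^\sigma).
$$

The supremum is finite because $I_\theta$ is uniformly positive definite. By Bessel's inequality, $\Lambda(z;\mathbb G^\sigma)+\frac12\sigma^2P\phi^2$ is convex in $\sigma$. So is $\Psi(\sigma)+\frac12\sigma^2P\phi^2$, and therefore $\Psi$ is differentiable off a countable set. By Fubini's theorem it is almost surely differentiable at some fixed $\sigma$.

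The function $\phi$ has mean 0 in every sample, so $P\phi g=\operatorname{cov}(\mathbb Gg,\mathbb G\phi)$. The Cameron–Martin theorem says that a shift of this form gives an equivalent law. Hence $\Psi$ is almost surely differentiable at 0.

At any maximizer $z$, the function $\Psi(\sigma)-\Lambda(z;\mathbb G^\sigma)$ is non-negative and vanishes at 0. Differentiation gives $P\phi v_z=\Psi'(0)$, a measurable function of $\mathbb G$ alone. All subsequential limits in equations (15) and (16) therefore have the stated joint law. ∎

### A.5. Proof of theorem 3

Use one chart, with $\tau=\theta-\theta_0$ and $\chi_\theta=\int_0^1\dot r_{\theta_0+\sigma\tau}\,\mathrm d\sigma$. By Cauchy's estimates and condition (S), it has all the properties used in Appendix A.4. We omit the argument $\theta_0$. Then $\mathcal C$ is $\{\theta_0\}$ times the tangent cone at 0 of the zero set of

$$
\Phi(\tau,\xi)=\Gamma(\theta_0+\tau)\{\eta(\theta_0+\tau)+\xi\}-\mathbf 1 .
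$$

Since $\Gamma(\theta)\eta(\theta)=E_mw(x,\theta)$, the Jacobian of $\Phi$ at 0 is $(E_m\dot w,\Gamma)$.

Let $\mathcal F$ be the span of the components of $s$ and $\psi$. The map

$$
(t,e)\mapsto f=t's+(e+At)'V^{-1}\psi
$$

is a linear bijection onto $\mathcal F$, with $Psf=It$ and $P\psi f=e+At$. From equations (13), $k=\Gamma\psi$ and $B=E_m\dot w-\Gamma A$, we obtain $P\iota f=(E_m\dot w)t+\Gamma e$. The kernel of the Jacobian is thus mapped onto

$$
L=\{f\in\mathcal F:E_if=0\text{ for all }i\}.
$$

Let $\mathcal K\subset L$ be the image of the tangent cone.

*Part (a).* Up to a term free of $f$, $\Lambda=\mathbb Gf-\frac12Pf^2$. On $L$ we have $\mathbb Gf=P(Zf)$ with $Z$ standard normal. The maximizers are therefore the points of $\mathcal K$ nearest to $Z$. Lebesgue-almost every point has a unique nearest point in a given closed set. Step 2 of Appendix A.4 shows that the image $\hat f$ of $(\hat t,\hat e)$ converges in distribution to $\Pi Z$, which proves part (a).

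*Part (b).* The limit in theorem 2 is

$$
\mathbb G\bar\phi-P(\phi\psi')V^{-1}\mathbb G\psi+P(\phi\,\Pi Z).
$$

It is linear in $\mathbb G$ if $\mathcal K$ is a linear space. Conversely, joint normality extends by linearity and $L^2$-approximation to all $\phi\in L$. For these $\phi$ the first two terms cancel, so $\Pi Z$ is normal. Its support is $\mathcal K$, because $\|\Pi Z-f\|\le2\|Z-f\|$ for $f\in\mathcal K$. The support of a normal law is affine, and $0\in\mathcal K$, so $\mathcal K$ is linear.

*Part (c).* By lemma 1, $c'\Gamma=0$ if and only if $c'w(\cdot,\theta_0)=0$ almost everywhere. Failure of condition (R) thus means that the Jacobian of $\Phi$ at 0 has rank $m_0<m$. Choose $m_0$ components of $\Phi$ with independent gradients. Near 0, their zero set is an analytic manifold $\mathcal M$ of codimension $m_0$, whose tangent space at 0 corresponds to $L$. There are two cases.

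Suppose first that $\Phi$ vanishes on $\mathcal M$ near 0. Then its Jacobian has rank at most $m_0$ at every nearby zero, and so at $n^{-1/2}(\hat t,\hat e)$ with probability tending to 1. There is then a $c\ne0$ such that, at $\hat\theta$,

$$
c'\Gamma=0,\qquad c'\frac{\partial\Gamma}{\partial\theta_i}\,\mathbb P_n(1+\hat b)a=0,\qquad i=1,\ldots,d .
$$

Since $k_n(\cdot,\theta)=\Gamma(\theta)a$, we have $c'\hat k(x_j)=0$ for all $j$ and $c'\hat B=0$. If $\nu$ solves equations (11), so does $\nu+c$. Hence there is not exactly one multiplier.

Otherwise, write $\mathcal M$ as an analytic graph over its tangent space. Some component of $\Phi$ restricts to a non-zero power series. Its lowest order homogeneous part is a non-zero polynomial that vanishes on the tangent cone. Thus $\mathcal K$ is a closed Lebesgue null subset of $L$, and $\operatorname{dist}(Z,\mathcal K)>0$ almost surely.

Consider the event that a multiplier with $|\lambda|\le M$ exists. Expansions (12) hold for any multiplier, without condition (R). On this event, equations (11), (12) and (14) give

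$$
\mathbb G_ns-Ps\hat f=B'\lambda+o_p(1),\qquad\mathbb G_n\psi-P\psi\hat f=P(\psi k')\lambda+o_p(1).
$$

By equations (13), $\mathbb G_ng-Pg\hat f=P(g\iota')\lambda+o_p(1)$ for $g\in\mathcal F$, and $P(g\iota')=0$ for $g\in L$.

Let $Z_n\in L$ represent the restriction of $\mathbb G_n$ to $L$. On the event in question, $Z_n$ is within $o_p(1)$ of the projection of $\hat f$ on $L$. As $\operatorname{dist}(\hat f,\mathcal K)=o_p(1)$, it is also within $o_p(1)$ of $\mathcal K$. Since $Z_n\to Z$ in distribution, the probability of the event tends to 0. ∎

### A.6. Proof of theorem 4

Call an event *negligible* if its outer probability is $O(n^{-2})$. The loss $\int(\hat g_i-\tilde g_i)^2$ is always at most $C/h$, so negligible events contribute $O(n^{-1})$ to its mean. Step 1 of lemma 2 uses no assumption on $\Theta$. By Hoeffding's inequality, outside a negligible event, inequality (9) holds with $Q(b^0)\le C\log n$.

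We use theorem 1 of Wong and Shen (1995). Consider $n$ independent observations with density $q_0$ and a class of densities with Hellinger bracketing entropy $H$. There are positive constants $c_1,\ldots,c_4$ such that, if

$$
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3)\,\mathrm du\le c_4n^{1/2}\epsilon^2,
$$

then, except with outer probability at most $4\exp(-c_2n\epsilon^2)$, every member $q$ with $\|q^{1/2}-q_0^{1/2}\|_2\ge\epsilon$ has log-likelihood ratio at most $-c_1n\epsilon^2$.

Apply this to independent sampling from $P_n$. The densities are $q_\theta=\pi_{yn}(x,\theta)$ with respect to $D_n\,\mathrm dG$ times counting measure, and their log-likelihood ratio is $\ell_n(\theta)$. The vector $\pi_n^{1/2}$ is a uniformly Lipschitz function of $\pi^{1/2}$, so $H(u)\le Cu^{-\gamma}$. The integral condition holds for $\epsilon^2=M\delta_n$ with $M$ large.

Apply it again to the densities $(1-\epsilon^2)q_\theta$, completed by a mass $\epsilon^2$ at a point added to the sample space. These obey the same entropy bound and are all at distance at least $\epsilon$ from $q_{\theta_0}$. It follows that $\sup\ell_n\le-n\log(1-\epsilon^2)\le2n\epsilon^2$.

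Up to ordering, our design is obtained by conditioning on the label counts $n_1,\ldots,n_m$. These counts are the most probable under $P_n$ and so have probability at least $(n+1)^{-m}$. Since $n\epsilon^2$ grows as a power of $n$, both exceptional events remain negligible. By inequality (9), outside a negligible event,

$$
\|q_{\hat\theta}^{1/2}-q_{\theta_0}^{1/2}\|_2<\epsilon,\qquad Q(\hat b)\le3n\epsilon^2 .
$$

Consider those sets in condition (E) that meet this Hellinger ball. On each of them, $|k_{in}(x,\theta)-k_{in}(x)|^2$ has a bounded envelope with $P_n$-mean $O(\epsilon^2)$. There are at most $\exp(Cn\epsilon^2)$ such sets. Bernstein's inequality and a union bound give $\mathbb P_n|k_{in}(\cdot,\hat\theta)-k_{in}|^2\le C\epsilon^2$ outside a negligible event.

Now $\hat g_i-\tilde g_i=n^{-1}\sum_j\beta_jK_h(\cdot-x_j)$, where

$$
\beta_j=\hat b_jk_{in}(x_j,\hat\theta)+k_{in}(x_j,\hat\theta)-k_{in}(x_j).
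$$

Since $\rho(u)\ge\min(u^2,|u|)/4$, separating the terms with $\hat b_j>1$ gives $\beta=\beta^{(1)}+\beta^{(2)}$ with

$$
\sum_j(\beta_j^{(1)})^2\le Cn\epsilon^2,\qquad\sum_j|\beta_j^{(2)}|\le Cn\epsilon^2 .
$$

By the triangle inequality, the part of $\hat g_i-\tilde g_i$ due to $\beta^{(2)}$ has squared norm at most $C\epsilon^4/h$.

For the other part, consider the Gram matrix of the functions $K_h(\cdot-x_j)$. Its entries are bounded by $C/h$. Given $x_j$, the off-diagonal entries of row $j$ are independent, and their absolute values have bounded means because the densities are bounded. By Bernstein's inequality, all absolute row sums are at most $Cn$, except with the negligible probability $n\exp(-cnh)$. The largest eigenvalue is then at most $Cn$, so the part due to $\beta^{(1)}$ has squared norm at most $C\epsilon^2$. This proves the first assertion.

Finally $E\tilde g_i=K_h*g_i$. Taylor's formula and continuity of translation in $L^2$ give the bias term in equation (7). The integrated variance of $\tilde g_i$ is

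$$
\frac{P_nk_{in}^2}{nh}\int K^2+O(n^{-1}),\qquad\text{where}\quad P_nk_{in}^2=\zeta_{in}^{-1}\int\pi_{in}g_i .
$$

Under the stated conditions $\delta_n+\delta_n^2/h=o\{(nh)^{-1}\}$. The Cauchy–Schwarz inequality transfers the expansion from $\tilde g_i$ to $\hat g_i$. ∎
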